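# Local Tests and Weighted Agreement: Optimal Deterministic Trust-Region Complexity on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds deterministic methods need to find an approximate second-order stationary point of an average of nonconvex functions with Lipschitz Hessians. The network is fixed, connected and known. Each agent makes one second-order oracle call per round, and the dimension is sufficiently large. For every such network and every list of local Lipschitz constants, the answer is $D+RT$ up to absolute constants. Here $D$ is the diameter, $T$ is the centralized complexity of order $\epsilon^{-3/2}$, and $R$ is a weak-$L^2$ radius of the network weighted by the Lipschitz constants. This radius can stay bounded as the diameter grows. A trust-region method attains the bound by passing local Hessian models, built at extrapolated points, along a spanning tree. Local acceptance tests replace the unknown constants at an additive cost of $D$ times a logarithm. The lower bound allows unlimited messages and uses a fixed-point argument to delay agreement on a direction of negative curvature. On bounded-degree expanders with equal constants, it forces order $T\log n$ rounds although the spectral gap is constant.

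**Keywords:** Decentralized optimization · Trust-region method · Local acceptance · Second-order stationarity · Lower bounds

**Mathematics Subject Classification:** 90C26 · 90C60 · 68W15

## 1 Introduction

Let $n\ge2$ agents occupy the nodes of a connected undirected graph with hop distance $\rho$ and diameter $D$. They seek an approximate local minimizer of

$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$

Agent $i$ has access only to $f_i$, whose Hessian is $H_i$-Lipschitz. Let $\bar H$ be the mean of the $H_i$, and suppose that $f(0)-\inf f\le\Delta$. For gradient tolerance $\epsilon$, optimal centralized methods take a number of steps of order

$$T=\Delta\sqrt{\bar H}\,\epsilon^{-3/2} \tag{2}$$

[3, 6, 13]. Running such a method over a spanning tree costs $O(D)$ rounds per step, because each step waits for every agent.

Wang [19] removes this wait by letting each agent accept or reject its own trust-region (TR) trial. That analysis gives a first-order bound $O(\epsilon^{-2})$ under a stability condition, and its experiments find no general gain from adapting the radii. This raises a basic question. How much of a given network must take part in each step, and how much is gained by not waiting for the rest?

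We answer this question for deterministic second-order methods. Give agent $i$ the weight $\pi_i=H_i/(n\bar H)$, and define the *effective radius*

$$R=\min_{c}\ \max_{h>0}\ h\,\sqrt{\pi\{i:\ 1+\rho(c,i)\ge h\}}. \tag{3}$$

Thus $R$ is the least number such that, for some center $c$, at most a fraction $(R/h)^2$ of the weight lies beyond distance about $h$. We show that a step costs order $R$ rounds, and that no deterministic method does better in high dimension.

### 1.1 Related Work and the Remaining Gap

Scaman et al. [16] established network lower bounds for strongly convex problems, and Lu and De Sa [11] did so for nonconvex problems. These bounds are worst cases over graphs with a given diameter or spectral gap, and they use a common smoothness constant. Tyurin [17] obtains graph-specific bounds for stochastic first-order methods with limited bandwidth. Optimality on each individual graph is called universal optimality in distributed computing [8]. We know of no earlier result of this kind for second-order nonconvex optimization.

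Decentralized gradient methods avoid saddle points through random initialization or perturbation [7, 18]. Our method instead transmits Hessians and is deterministic. Several of its ingredients have precedents: fixed-radius TR steps [6], sums of outdated quadratic models [15], bounds in terms of average delay [5], and evaluation at a predicted iterate [9]. The new observation is that, with predicted points, the errors from different distance scales obey a square-function bound and do not accumulate. The identity behind it is an elementary form of the classical Littlewood–Paley inequality.

Our first lower bound adapts the randomized chain of Carmon et al. [3], split between two groups as in [2, 11, 16]. This technique cannot give (3) on expanders, where any two large groups are close. Our second lower bound combines a resisting oracle [12] and a chain of saddles, as in [1], with Brouwer's theorem. Topological arguments of this general kind are familiar from distributed agreement [10] and replicable learning [4].

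### 1.2 Contributions and Scope

1. Theorem 4.2 gives a TR method that uses $O(D+RT)$ rounds when the $H_i$ are known. When they are unknown, local tests estimate them at an additive cost of $D$ times a logarithm, provided the initial guess is small. The method does not use $\Delta$ and needs no Lipschitz bound on gradients.

2. Theorem 5.3 proves that every deterministic method needs $\Omega(D+RT)$ rounds, on every graph and for every list $(H_i)$. The required dimension is polynomial in this bound and in $\log n$.

3. Proposition 5.2 identifies a cost of agreement that the spectral gap does not detect. Up to a constant factor, each step costs as many rounds as the smallest radius of a ball holding half of the weight.

The method uses a spanning tree, messages of $O(d^2+n)$ real numbers, and one global decision per block of about $D/R$ steps. It therefore differs from the vector gossip scheme of [19], whose convergence we do not analyze. Proposition 5.1 covers randomized methods, but Proposition 5.2 does not. Constants are not optimized, and we make no claim about practical performance.

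Sections 2–4 give the algorithm, its geometry and its convergence analysis. Section 5 proves the lower bounds, and Section 6 concludes.

### 1.3 Notation

Vector norms are Euclidean and matrix norms are spectral, except for the Frobenius norm $\|\cdot\|_F$. For $M\in\mathbb R^n$, $\bar M$ is the mean of its entries. Inequalities and maxima between vectors are taken entrywise. For sets of agents, $\pi(A)=\sum_{i\in A}\pi_i$ and $\rho(A,B)=\min_{i\in A,\,j\in B}\rho(i,j)$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences.

## 2 The Extrapolated Trust-Region Iteration

**Assumption 2.1 (Objectives).** *Each $f_i$ is twice continuously differentiable, with $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le H_i\|x-y\|$ for all $x,y$. The vector $H\ge0$ is nonzero, and $f(0)-\inf f\le\Delta$.*

**Assumption 2.2 (Rounds).** *The agents know the graph and $\epsilon>0$. In each round, every agent obtains the value, gradient and Hessian of its own function at one point. It then sends one message to each neighbor. Local computation is free.*

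A method *solves the problem in $K$ rounds* if all agents then hold the same point $\hat x$ and

$$\|\nabla f(\hat x)\|\le\epsilon,\qquad \nabla^2f(\hat x)\succeq-\sqrt{\bar H\epsilon}\,I. \tag{4}$$

The algorithm keeps a nonzero vector $M\ge0$ of estimates of $H$. Put

$$W_c(h;M)=\frac1n\sum_{i:\,1+\rho(c,i)\ge h}M_i,\qquad \Phi_c(M)=\max_{h>0}h\sqrt{W_c(h;M)},\qquad \Phi(M)=\min_c\Phi_c(M).$$

These quantities are nondecreasing in $M$. They satisfy

$$\sqrt{\bar M}\le\Phi(M)\le(D+1)\sqrt{\bar M},\qquad \Phi(H)=R\sqrt{\bar H}.$$

**Block parameters.** A block starts from a common point $x^0$ and a common vector $M$. Its center $c$ minimizes $\Phi_c(M)$, with ties broken by a fixed rule. With $\theta=2^{-18}$, set

$$m=\Big\lceil\Phi(M)/\sqrt{\bar M}\Big\rceil,\quad N=\Big\lceil\frac{D+1}{m}\Big\rceil,\quad r=\theta\sqrt{\epsilon/\bar M},\quad \gamma=\sqrt{\bar M\epsilon}. \tag{5}$$

The *lag* $\tau_i$ is the smallest number in $\{1,2,4,\dots\}$ with $1+\rho(c,i)\le\tau_i m$.

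**Anchors and steps.** Let $x^k=x^0$ for $k<0$. For $k=0,\dots,N-1$, agent $i$ forms the second-order Taylor polynomial $q_i^k$ of $f_i$ at the *anchor*

$$z_i^k=2x^{k-\tau_i}-x^{k-2\tau_i}. \tag{6}$$

The center takes a global minimizer $s^k$ of $q^k(x^k+s)$ over $\|s\|\le r$, where $q^k=n^{-1}\sum_iq_i^k$. It sets $x^{k+1}=x^k+s^k$. The TR optimality conditions [14] give a multiplier $\lambda_k\ge0$ with

$$\nabla q^k(x^{k+1})=-\lambda_ks^k,\qquad \nabla^2q^k\succeq-\lambda_kI,\qquad \lambda_k(r-\|s^k\|)=0. \tag{7}$$

**Local tests.** Write

$$u_i^k=\|x^k-z_i^k\|+r,\quad \mathrm{Ared}_i^k=f_i(x^k)-f_i(x^{k+1}),\quad \mathrm{Pred}_i^k=q_i^k(x^k)-q_i^k(x^{k+1}).$$

Agent $i$ finds the smallest $M_i'\ge M_i$ such that, for all $k<N$,

$$\begin{aligned}
\mathrm{Pred}_i^k-\mathrm{Ared}_i^k&\le M_i'\,r\,(u_i^k)^2,\\
\|\nabla f_i(x^{k+1})-\nabla q_i^k(x^{k+1})\|&\le M_i'\,(u_i^k)^2,\\
\|\nabla^2f_i(x^{k+1})-\nabla^2q_i^k\|&\le M_i'\,u_i^k.
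\end{aligned} \tag{8}$$

A failed test therefore raises only that agent's estimate. The block is *accepted* if

$$\bar M'\le2\bar M\quad\text{and}\quad\Phi(M')\le2\Phi(M). \tag{9}$$

Finally, put $E_k=n^{-1}\sum_iM_i'(u_i^k)^2$. Step $k$ of an accepted block is *terminal* if $\lambda_k\le\gamma/2$ and $E_k\le\epsilon/8$.

**Algorithm 1 Extrapolated trust-region method with local tests**

*Require:* $\epsilon>0$ and a common nonzero vector $M^0\ge0$. Set $x^0=0$ and $M=M^0$, and repeat the following block.

1. Choose $c$, the lags and the parameters (5).
2. Compute $x^1,\dots,x^N$ by (6)–(7). Send the iterates and multipliers to all agents.
3. Each agent computes $M_i'$ from (8), and the agents share these numbers.
4. If (9) holds and some step is terminal, return $x^{k+1}$ for the first terminal $k$.
5. If (9) holds, replace $x^0$ by $x^N$. In either case, replace $M$ by $M'$.

**Lemma 2.3 (Schedule and estimates).** *A block can be executed in $O(D)$ rounds with messages of $O(d^2+n)$ real numbers. Moreover, $M'\le\max\{M,H\}$.*

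*Proof.* Use a breadth-first tree rooted at $c$, and number the rounds of the block from $-D$. An agent $i$ at depth $\ell$ forms $q_i^k$ in round $2m(k+1)-\ell$. In the same round, it adds the sums received from its children and sends the result to its parent. The center thus computes $x^{k+1}$ at the end of round $2m(k+1)$, and then sends it down the tree.

If $k>\tau_i$, the iterate $x^{k-\tau_i}$ reaches agent $i$ by the end of round $2m(k-\tau_i)+\ell$. This precedes round $2m(k+1)-\ell$ because $\ell<\tau_im$. If $k\le\tau_i$, the anchor is $x^0$. Hence every anchor is available in time.

Since $m\le D+1$, we have $N\le D+1$ and $mN\le2(D+1)$. Delivering the last iterate, evaluating at $x^0,\dots,x^N$ and sharing $M'$ take $O(D)$ further rounds. Every agent can then check (9) and compute each $E_k$.

Every point of the segment $[x^k,x^{k+1}]$ is within $u_i^k$ of $z_i^k$. On this segment the Hessian error of $q_i^k$ is at most $H_iu_i^k$, and its gradient error is at most $H_i(u_i^k)^2/2$. Integrating the latter along the segment shows that all of (8) holds with $H_i$ in place of $M_i'$. □

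## 3 Geometry of Distances and Anchors

### 3.1 The Effective Radius

**Example 3.1 (Three networks).**

(a) On the path $1,\dots,n$, let $H_i=i^{-3}$. With center $1$, the weight in (3) is $O(h^{-2})$. Hence $R=O(1)$, while $D=n-1$.

(b) Attach a path of $\lceil n^{1/3}\rceil$ agents to a clique formed by the others, and let all $H_i$ be equal. A center in the clique gives $R=O(1)$, while $D$ has order $n^{1/3}$.

(c) Let all degrees be at most $\kappa$, where $\kappa\ge2$, and let all $H_i$ be equal. A ball of radius $a$ contains at most $\kappa^{a+1}$ agents. Lemma 3.3 below gives $R\ge\log_\kappa(n/2)/\sqrt2$. On bounded-degree expanders, both $R$ and $D$ therefore have order $\log n$.

The next lemma shows that a center remains good until the total weight doubles.

**Lemma 3.2 (Stability of the center).** *Let $M\le M'$ and $\bar M'\le2\bar M$, and let $c$ minimize $\Phi_c(M)$. Then $\Phi_c(M')\le8\Phi(M')$.*

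*Proof.* Let $c'$ minimize $\Phi_{c'}(M')$, and put $\ell=\rho(c,c')$. We may assume $\ell>0$. Every agent is at distance at least $\ell/2$ from $c$ or from $c'$. Therefore

$$\bar M\le\frac{\Phi_c(M)^2+\Phi_{c'}(M)^2}{(\ell/2)^2}\le\frac{8\Phi(M')^2}{\ell^2},$$

so $\ell\sqrt{\bar M'}\le4\Phi(M')$. For $h\le2\ell$, this gives $h\sqrt{W_c(h;M')}\le8\Phi(M')$. For $h>2\ell$, the triangle inequality gives $W_c(h;M')\le W_{c'}(h/2;M')$, and hence $h\sqrt{W_c(h;M')}\le2\Phi(M')$. □

Let the *median radius* $a$ be the smallest integer such that some closed ball of radius $a$ has weight at least $1/2$.

**Lemma 3.3 (Two sources of a large radius).** *We have $R\ge(a+1)/\sqrt2$. Moreover, either $R\le2a+2$, or there are disjoint sets $A,B$ with*

$$\rho(A,B)\sqrt{\min\{\pi(A),\pi(B)\}}\ge R/2.$$

*Proof.* For every $c$, the set $\{i:\rho(c,i)\ge a\}$ has weight greater than $1/2$. Taking $h=a+1$ in (3) proves the first claim.

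Let $A$ be a ball of radius $a$ with center $c$ and $\pi(A)\ge1/2$. Let $h$ attain the maximum in (3) for this $c$, and put $B=\{i:1+\rho(c,i)\ge h\}$. Then $R\le h\sqrt{\pi(B)}$. If $h\le2a+2$, the first alternative holds. Otherwise $\rho(A,B)\ge h-1-a\ge h/2$. The sets are then disjoint, so $\pi(B)\le1/2\le\pi(A)$, and the second alternative holds. □

### 3.2 The Error of Extrapolated Anchors

By (6), $x^k-z_i^k$ is a second difference of the iterates at scale $\tau_i$.

**Lemma 3.4 (Square-function bound).** *Extend any points $x^0,\dots,x^N$ by $x^k=x^0$ for $k<0$ and $x^k=x^N$ for $k>N$. Then*

$$\sum_{j\ge0}4^{-j}\sum_{k\in\mathbb Z}\big\|x^k-2x^{k-2^j}+x^{k-2^{j+1}}\big\|^2\le4\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|^2. \tag{10}$$

*Proof.* Put $v_\tau^k=(x^k-x^{k-\tau})/\tau$ and $V_\tau=\sum_k\|v_\tau^k\|^2$, which is finite. Since $v_{2\tau}^k=(v_\tau^k+v_\tau^{k-\tau})/2$, the parallelogram law gives

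$$\tau^{-2}\|x^k-2x^{k-\tau}+x^{k-2\tau}\|^2=2\|v_\tau^k\|^2+2\|v_\tau^{k-\tau}\|^2-4\|v_{2\tau}^k\|^2.$$

The sum over $k$ equals $4(V_\tau-V_{2\tau})$. The sum over $\tau=2^j$ telescopes and is at most $4V_1$. □

**Why the anchors are extrapolated.** The simpler anchor $x^{k-\tau_i}$ would put first differences in (10). On a long straight trajectory, every occupied scale would then contribute equally. The analysis would yield a root-mean-square distance in place of $R$, which has order $\sqrt{\log n}$ in Example 3.1(a).

## 4 Convergence with Local Tests

**Lemma 4.1 (Progress of an accepted block).** *If step $k$ of an accepted block is terminal, then $\|\nabla f(x^{k+1})\|\le\epsilon$ and $\nabla^2f(x^{k+1})\succeq-\gamma I$. If an accepted block has no terminal step, then*

$$f(x^0)-f(x^N)\ge\frac{\theta^2(D+1)\epsilon^{3/2}}{32\,\Phi(M)}. \tag{11}$$

*Proof.* Conditions (7) imply $q^k(x^k)-q^k(x^{k+1})\ge\lambda_kr^2/2$. Average (8) over the agents, and apply Cauchy–Schwarz to its last line. This gives

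$$\begin{aligned}
f(x^k)-f(x^{k+1})&\ge\tfrac12\lambda_kr^2-rE_k,\\
\|\nabla f(x^{k+1})\|&\le\lambda_kr+E_k,\\
\nabla^2f(x^{k+1})&\succeq-\Big(\lambda_k+\sqrt{\bar M'E_k}\Big)I.
\end{aligned} \tag{12}$$

Since $\gamma r=\theta\epsilon$ and $\bar M'\le2\bar M$, the last two lines prove the claim for terminal steps.

Next we bound the errors. Let $w_j$ be the sum of $M_i'/n$ over the agents with $\tau_i=2^j$. By (9), Lemma 3.2 and (5),

$$\Phi_c(M')\le16\Phi(M)\le16m\sqrt{\bar M}.$$

For $j\ge1$, an agent with lag $2^j$ has $1+\rho(c,i)>2^{j-1}m$. Hence $w_j\le1024\cdot4^{-j}\bar M$. This also holds for $j=0$, since $w_0\le2\bar M$. Using $(u_i^k)^2\le2\|x^k-z_i^k\|^2+2r^2$ and Lemma 3.4, we obtain

$$\sum_{k<N}E_k\le2\cdot1024\bar M\cdot4Nr^2+4\bar MNr^2=8196\,\theta^2\epsilon N\le\frac{\theta\epsilon N}{16}.$$

At least $N/2$ steps therefore have $E_k\le\epsilon/8$. If none is terminal, each of them has $\lambda_k>\gamma/2$. Summing the first line of (12) gives

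$$f(x^0)-f(x^N)\ge\frac{N\gamma r^2}{8}-\frac{r\theta\epsilon N}{16}=\frac{N\theta^2\epsilon^{3/2}}{16\sqrt{\bar M}}.$$

Finally, $N\ge(D+1)/m$ and $m\sqrt{\bar M}\le2\Phi(M)$. □

**Theorem 4.2 (Round complexity).** *Suppose that Assumptions 2.1 and 2.2 hold, and put $H^+=\max\{H,M^0\}$. Algorithm 1 returns a common point $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$ and $\nabla^2f(\hat x)\succeq-\sqrt{\bar H^+\epsilon}\,I$ within*

$$C\left[\frac{\Phi(H^+)\Delta}{\epsilon^{3/2}}+D\left(1+\log\frac{\bar H^+}{\bar M^0}+\log\frac{\Phi(H^+)}{\Phi(M^0)}\right)\right] \tag{13}$$

*rounds. In particular, with $M^0=H$ it attains (4) in $O(D+RT)$ rounds.*

*Proof.* By Lemma 2.3, the estimates are nondecreasing and never exceed $H^+$. A rejected block keeps its starting point and at least doubles $\bar M$ or $\Phi(M)$. The two logarithms in (13) therefore bound the number of rejected blocks, up to a constant.

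By (11), the number of accepted blocks without a terminal step is at most

$$\frac{32\,\Phi(H^+)\Delta}{\theta^2(D+1)\epsilon^{3/2}}.$$

Thus some block has a terminal step, and Lemma 4.1 applies to the returned point. Each block takes $O(D)$ rounds. For $M^0=H$, the logarithms vanish and $\Phi(H)\Delta\epsilon^{-3/2}=RT$. □

**Unknown constants.** Suppose that all agents start from the same number $\mu>0$. Then $\bar H^+\le\bar H+\mu$ and $\Phi(H^+)\le\Phi(H)+(D+1)\sqrt\mu$. For any $\mu\le\bar H/(D+1)^2$, the method uses

$$O\big(RT+D\log(\bar H/\mu)\big)$$

rounds and attains (4) with $2\bar H$ in place of $\bar H$. It finds a suitable center by itself.

## 5 Matching Lower Bounds

In this section a method may know $H$ and $\Delta$ and may send messages of any length. We use one consequence of Assumption 2.2 repeatedly:

> An oracle answer at agent $j$ in round $s$ cannot affect a query of agent $i$ before round $s+\max\{1,\rho(i,j)\}$.

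Both constructions divide $x$ into blocks $x_t\in\mathbb R^p$. Any remaining coordinates enter only a quadratic term. Fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$.

### 5.1 Separated Groups

**Proposition 5.1 (Cost of separation).** *Let $\rho(A,B)=\ell\ge1$ and $\pi(A),\pi(B)\ge w>0$. Let $K\ge1$ satisfy $K/\ell+2\le c_0\sqrt w\,T$, and let $d\ge CK^2\log(2nK)$. For every randomized $K$-round method, there are functions satisfying Assumption 2.1 on which its output has $\|\nabla f(\hat x)\|>\epsilon$ with probability at least $3/4$.*

*Proof.* **The chain.** Put $S=\lceil K/\ell\rceil+1$ and $b=C_1\sqrt S$, where $C_1\ge1$ is a large absolute constant. Let $\zeta(x)=\chi(\|x\|^2/b^2)x$, where $\chi$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Then $\|\zeta\|\le2b$, and the $k$th derivative of $\zeta$ has norm at most $Cb^{1-k}$ for $k=1,2,3$.

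Draw independent uniform unit vectors $v_1,\dots,v_S\in\mathbb R^p$. Set $y_0=1$ and $y_t=\langle v_t,\zeta(x)_t\rangle$, and define

$$L_t(x)=-\varphi(y_{t-1})(2+\arctan y_t),\qquad g(x)=\frac{\|x\|^2}{8}+\sum_{t=1}^SL_t(x).$$

Then $g(0)-\inf g\le4S$. Let $g_A$ and $g_B$ be the sums of the odd and even links $L_t$. As functions of $y$, they have gradients of norm at most $C\sqrt S$ and second and third derivatives of norm at most $C$. By the chain rule, their Hessians in $x$ are $C_0$-Lipschitz for an absolute constant $C_0$.

We claim that $y_S<1$ implies $\|\nabla g(x)\|\ge1/4$. If $\|x\|\ge b$, then $\|\nabla g(x)\|\ge b/4-C\sqrt S\ge1/4$ for large $C_1$. Otherwise $\zeta$ is the identity near $x$. Let $t$ be the first index with $y_t<1$. Since $\varphi'\ge0$, the derivative of $g$ along $v_t$ in block $t$ is at most

$$\frac{y_t}{4}-\frac1{1+y_t^2}\le-\frac14.$$

**The local functions.** Put $\sigma^2=8C_0\epsilon/(w\bar H)$ and $\Lambda=8\epsilon\sigma$. Give every agent the term $\Lambda\|x/\sigma\|^2/8$. For $i\in A$, add

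$$\frac{\Lambda H_i}{\bar H\pi(A)}\,g_A(x/\sigma),$$

and add the corresponding multiple of $g_B$ for $i\in B$. The Hessian of $f_i$ is then $H_i$-Lipschitz, and $f(x)=\Lambda g(x/\sigma)$. The initial gap is at most $32S\epsilon\sigma$. This is at most $\Delta$ for small $c_0$, because $S\le K/\ell+2$. Also, $\|\nabla f\|\ge2\epsilon$ wherever $y_S<1$, with $y$ evaluated at $x/\sigma$.

**Propagation.** Put $s_t=1+(t-1)\ell$. Consider a modified execution in which link $t$ is omitted from all oracle answers before round $s_t$. Since $s_S>K$, its output is independent of $v_S$.

In this execution, $v_t$ first appears in round $s_t$, at the owners of link $t$. The owners of link $t+1$ are at distance at least $\ell$. Their queries before round $s_{t+1}$ are therefore independent of $v_t$.

For a point independent of $v_t$, the standard spherical cap bound gives

$$\Pr(y_t\ge1/2)\le\exp\big(-p/(32b^2)\big).$$

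Take $p=\lceil CS\log(2nKS)\rceil$. By a union bound, with probability at least $3/4$, all the queries just described have $y_t<1/2$ and the output has $y_S<1/2$. On this event, every omitted link vanishes near the corresponding query. Induction over the rounds shows that the modified and true executions coincide, so the method fails. Averaging over $(v_t)$ gives a fixed instance. □

### 5.2 Dispersed Weight

When no distant groups exist, the agents can still be prevented from agreeing on a direction in which to leave a saddle.

**Proposition 5.2 (Cost of agreement).** *Let $a$ be the median radius, and put $h=\max\{1,\lceil a/2\rceil\}$. Let $K\ge1$ satisfy $K/h+2\le c_0T$, and let $d\ge CK^3$. For every deterministic $K$-round method, there are functions satisfying Assumption 2.1 on which its output violates (4).*

*Proof.* Divide the rounds into $S=\lceil K/h\rceil$ consecutive windows of at most $h$ rounds.

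**Step 1: A chain of saddles.** Fix a smooth nondecreasing function $\psi\le2$ with $\psi(s)=s$ for $s\le1$ that is constant on $[2,\infty)$. Consider the compact convex set

$$\mathcal K=\{P=P^{\mathsf T}\in\mathbb R^{p\times p}:\ 0\preceq P\preceq I,\ \operatorname{tr}P\ge p/2\}.$$

We will choose matrices $P_{i,t}\in\mathcal K$ and orthogonal projectors $\Pi_{i,t}$. For $\omega>0$, define *gates* by $G_{i,0}=1$ and

$$G_{i,t}(x)=\varphi\big(\|(I-\Pi_{i,t})x_t\|^2/\omega^2\big),\qquad 1\le t\le S.$$

Put

$$g_i(x)=\frac{\|x\|^2}{16}-\sum_{t=1}^{S+1}G_{i,t-1}(x)\,\psi(\langle x_t,P_{i,t}x_t\rangle),\qquad g=\sum_i\pi_ig_i. \tag{14}$$

We call the $t$th summand *level $t$*. Clearly $g(0)-\inf g\le2(S+1)$.

The functions $s\psi'(s)$ and $s\varphi'(s)$ are bounded on $[0,\infty)$. Hence $\langle\nabla_{x_t}g(x),x_t\rangle\ge\|x_t\|^2/8-C$, where $C$ does not depend on $\omega$. There is thus an absolute constant $b\ge1$ such that

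$$\|\nabla g(x)\|\le1\quad\Longrightarrow\quad\|x_t\|\le b\ \text{ for all }t. \tag{15}$$

Now fix

$$\omega=\frac1{8b},\qquad \nu=\frac1{2b^2},\qquad \eta=\frac1{256b^4K}.$$

Where $\psi'\ne0$, we have $\|P_{i,t}x_t\|^2\le2$. Where $\varphi'\ne0$, we have $\|(I-\Pi_{i,t})x_t\|\le\omega$. Each level therefore has derivatives up to order three bounded by an absolute constant. A level involves at most two consecutive blocks, and a block occurs in at most two levels. Consequently, $\nabla^2g_i$ is $C_0$-Lipschitz for an absolute constant $C_0\ge1$.

Suppose that $\sum_i\pi_iG_{i,t-1}(x)\ge1/4$ and that $\langle x_t,P_{i,t}x_t\rangle<1$ for all $i$. Take the trace of the Hessian in block $t$. The quadratic term contributes $p/8$. Level $t$ contributes

$$-2\sum_i\pi_iG_{i,t-1}(x)\operatorname{tr}P_{i,t}\le-p/4.$$

Level $t+1$, if present, contributes at most an absolute constant. Indeed, the part containing $\varphi'$ is nonpositive, and the part containing $\varphi''$ is bounded. For $p$ larger than an absolute constant, the total is at most $-p/16$. We have proved

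$$\sum_i\pi_iG_{i,t-1}(x)\ge\tfrac14\ \text{ and }\ \max_i\langle x_t,P_{i,t}x_t\rangle<1\quad\Longrightarrow\quad\lambda_{\min}(\nabla^2g(x))\le-\tfrac1{16}. \tag{16}$$

Take $p=\lceil CK^2\rceil$ large enough for (16) and for $p\ge2K/\eta$.

The local objectives will be

$$f_i(x)=\frac{H_i}{\bar H}\,\Lambda\,g_i(x/\sigma),\qquad \sigma=32C_0\sqrt{\epsilon/\bar H},\qquad \Lambda=\frac{\bar H\sigma^3}{C_0}.$$

Their Hessians are $H_i$-Lipschitz, and $f(x)=\Lambda g(x/\sigma)$. Since $S+1\le K/h+2$, the initial gap is at most $\Delta$ for small $c_0$. From now on, all points are divided by $\sigma$. Condition (4) then implies

$$\|\nabla g(\hat x)\|\le1,\qquad \nabla^2g(\hat x)\succeq-\tfrac1{32}I. \tag{17}$$

**Step 2: Answering the queries.** During window $t$, answer all queries using levels $1,\dots,t$ only. At the end of the window, let $\Pi_{i,t}$ project onto the span of the $t$th blocks of all queries made so far by agent $i$. Its rank is at most $K$.

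If agent $i$ makes a query in window $t$, then every gate $G_{i,t'}$ with $t'\ge t$ vanishes near that query. All answers are therefore consistent with the final function (14). It remains to choose the matrices $P_{i,t}$ at the start of each window.

**Step 3: Choosing one level.** Fix the history before window $t$, and drop the index $t$. The projector $\Pi_i$ depends only on the matrices $P_j$ with $j$ in a set $V_i$. We can take $V_i$ to be empty if $h=1$, and to be the ball of radius $h-1$ about $i$ otherwise.

Call an ordered pair $(i,j)$ *linked* if $V_i\cap V_j\ne\emptyset$. A linked pair has $\rho(i,j)\le2(h-1)\le a-1$. Every ball of radius $a-1$ has weight less than $1/2$. Hence the linked pairs have $\pi\otimes\pi$-measure at most $1/2$.

Fix a finite $(\nu/2)$-net of $\mathcal K$. Given $P\in\mathcal K$, draw the $P_i$ independently from this net, giving $P'$ a probability proportional to $\max\{\nu-\|P'-P\|,0\}$. Then $\|P_i-P\|\le\nu$. The matrix

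$$Y(P)=\sum_i\pi_i\,\mathbb E\,\Pi_i$$

is positive semidefinite and has trace at most $K$. It is continuous in $P$, because the expectation is a finite sum whose probabilities are continuous. This requires no regularity of the method.

Consider the continuous map $P\mapsto\eta(\eta I+Y(P))^{-1}$. Its values lie between $0$ and $I$, and

$$\operatorname{tr}\big(I-\eta(\eta I+Y)^{-1}\big)\le\frac{\operatorname{tr}Y}{\eta}\le\frac p2.$$

It therefore maps $\mathcal K$ into itself. Let $P$ be a fixed point, which exists by Brouwer's theorem, and write $Y=Y(P)$. Then

$$PYP=\eta^2Y(\eta I+Y)^{-2}\preceq\eta I.$$

The projectors of an unlinked pair are independent. Consequently,

$$\mathbb E\sum_{(i,j)\text{ unlinked}}\pi_i\pi_j\|\Pi_iP\Pi_j\|_F^2=\sum_{(i,j)\text{ unlinked}}\pi_i\pi_j\operatorname{tr}\big(\mathbb E\Pi_i\,P\,\mathbb E\Pi_j\,P\big)\le\operatorname{tr}(YPYP)\le\eta K.$$

The first inequality adds the terms of the linked pairs, which are nonnegative. Fix a realization of $(P_i)$ for which

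$$\sum_{(i,j)\text{ unlinked}}\pi_i\pi_j\|\Pi_iP\Pi_j\|_F^2\le\eta K. \tag{18}$$

**Step 4: Leaving one saddle opens the next.** We claim that this choice ensures

$$\|x_t\|\le b\ \text{ and }\ \max_i\langle x_t,P_{i,t}x_t\rangle\ge1\quad\Longrightarrow\quad\sum_i\pi_iG_{i,t}(x)\ge\tfrac14. \tag{19}$$

The hypotheses give $\langle x_t,Px_t\rangle\ge1-\nu b^2=1/2$. Let $U=\{i:G_{i,t}(x)<1\}$. Every $i\in U$ has $\|x_t-\Pi_ix_t\|<\omega$. For $i,j\in U$, it follows that

$$\langle\Pi_ix_t,P\Pi_jx_t\rangle\ge\tfrac12-2\omega b=\tfrac14,\qquad\text{so}\qquad\|\Pi_iP\Pi_j\|_F\ge\frac1{4b^2}.$$

By (18), the unlinked pairs in $U\times U$ have measure at most $16b^4\eta K=1/16$. Thus $\pi(U)^2\le1/2+1/16$, which gives $\pi(U)\le3/4$ and proves (19).

**Step 5: The output.** After the last window, the output $\hat x$ is determined. For every $i$, let $P_{i,S+1}$ project onto the orthogonal complement of $\hat x_{S+1}$. This matrix belongs to $\mathcal K$, and by Step 2 it affects no answer.

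Suppose that $\hat x$ satisfies (17). Starting from $G_{i,0}=1$, apply (15), (16) and (19) for $t=1,\dots,S$. This gives $\sum_i\pi_iG_{i,S}(\hat x)\ge1/4$. But $\langle\hat x_{S+1},P_{i,S+1}\hat x_{S+1}\rangle=0$ for every $i$. Then (16) contradicts (17). □

### 5.3 The Optimal Round Complexity

**Theorem 5.3 (Optimality on every network).** *Fix any connected graph with $n\ge2$, any nonzero $H\ge0$, and any $\Delta,\epsilon>0$. Put $K_*=D+RT$, and suppose that $d\ge CK_*^3\log(2nK_*)$. Under Assumption 2.2, the least number of rounds in which a deterministic method attains (4) for all functions satisfying Assumption 2.1 lies between $c_0K_*$ and $CK_*$.*

*Proof.* Theorem 4.2 gives the upper bound. Suppose that a method succeeds in $K$ rounds. We may assume $K\le K_*$, so the dimension suffices for both propositions.

First, $K\ge D$. Choose agents $i,j$ at distance $D$, and let $e$ be a unit vector. Set

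$$f_j(x)=\frac{n\epsilon^2}{\Delta}\Big\|x\pm\frac\Delta\epsilon e\Big\|^2,$$

and let the other functions vanish. Both signs satisfy Assumption 2.1, and the two sets of $\epsilon$-stationary points are disjoint. Agent $i$ cannot learn the sign in fewer than $D$ rounds.

Now apply Lemma 3.3. If $R\le2a+2$, let $h$ be as in Proposition 5.2. Then $R\le6h$ and $h\le D\le K$. That proposition gives

$$3K\ge K+2h>c_0hT\ge c_0RT/6.$$

Otherwise there are sets $A,B$ at distance $\ell\le D\le K$, with weights at least $w$, such that $\ell\sqrt w\ge R/2$. Proposition 5.1 gives

$$3K\ge K+2\ell>c_0\ell\sqrt w\,T\ge c_0RT/2.$$

In either case, combining this with $K\ge D$ completes the proof. □

**Consequences for the examples.** In Examples 3.1(a) and (b), the optimal complexity has order $D+T$. Waiting for the whole network at every step gives order $DT$. In Example 3.1(c), the optimal deterministic complexity on bounded-degree expanders has order $(1+T)\log n$. Thus no deterministic method has a dimension-free guarantee for (4) whose dependence on the network is only through the spectral gap. The best-iterate first-order bound of [19] does have this form.

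On a cycle with equal $H_i$, two opposite arcs have constant weight and distance of order $n$. Proposition 5.1 then shows that, for large $T$ and $d$, randomized methods also need order $nT$ rounds.

## 6 Conclusions

For deterministic second-order optimization in high dimension, the cost of one step on a fixed network is its effective radius. The median radius and the separation of weighted groups are the two obstructions, and together they are sharp up to absolute constants. A trust-region method with extrapolated anchors meets both bounds, and its local tests supply the estimates needed to choose the center and step radius.

We have not determined the optimal randomized complexity on graphs without separated groups. Time-varying networks and the corresponding question for vector messages also lie outside the present analysis.
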